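# Capacity of GNN in Rule Learning: The Hidden Dimension Is a Matrix Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks with query labeling (QL-GNNs), such as NBFNet and RED-GNN, reason on knowledge graphs (KGs) by learning rules. Earlier work describes the single rules they can learn. However, a relation is usually explained by many rules, and how large a network must be to hold all of them has been left open. We show that for every set of chain rules of length $\ell$, the least hidden dimension of an $\ell$-layer QL-GNN that learns the set is exactly a matrix rank, which we call the gap rank. The lower bound allows exact real arithmetic, the usual activations and aggregations, inverse triplets, and retraining on each KG. For ReLU networks it also allows a trainable label on every entity. For rules with branching, counting and negation, gap rank determines the trade-off between layers and message dimension, up to a factor of the rule depth. As consequences, $r$ random rules need dimension $\Theta(r)$, and two recursive rules can need exponential size on incomplete KGs. Finally, we show that messages which depend on their receiver replace the rank by a smaller combinatorial quantity, and can reduce polynomial size to constant size.

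## 1 Introduction

A knowledge graph (KG) stores facts as triplets $(u,a,v)$, where $u,v$ are entities and $a$ is a relation. KG reasoning answers a query $(h,R,?)$ by ranking the candidate tail entities. The evidence for an answer often has the form of a rule. For example, a path *born in*, *city of* from $h$ to $t$ supports the fact that $h$ has nationality $t$.

NBFNet (Zhu et al., 2021) and RED-GNN (Zhang & Yao, 2022) mark the query entity, pass messages, and score each tail from its own representation. Qiu et al. (2024) call such methods QL-GNNs and describe their rules by a graded modal logic, $\mathrm{CML}[G,\mathsf h]$. They point out that this result does not settle what happens when several rules must be learned together. They call this the *capacity* of QL-GNN and leave it open, since an answer would tell us how to size the network. Their only bound spends one coordinate on every subformula of every rule.

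It is not clear that such spending is needed. A single real number can encode a whole multiset, and one-dimensional GNNs already separate the same nodes as the Weisfeiler–Leman test (Bravo et al., 2024). Hence neither counting bits nor graph isomorphism testing gives a lower bound.

In this paper, we determine the capacity of QL-GNN. The limiting step is aggregation. If one message is a bounded linear combination of other messages, then a decoder of fixed size cannot notice it among many copies of the others. Avoiding all harmful combinations is a rank condition, and this condition is also sufficient. Our contributions are as follows.

- We give an exact formula for the hidden dimension needed by any set of chain rules of equal length, with one layer per hop (Theorem 3.3). Entity labeling does not lower it (Theorem 3.8).
- For rules with branching, counting and negation, we determine the number of layers needed at every dimension, up to a factor of the rule depth (Theorem 3.4). This gives an exponential lower bound for reasoning on incomplete KGs (Corollary 3.7).
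- We prove upper and lower bounds for messages that depend on their receiver (Theorem 4.1). Some rule sets need only five layers of dimension one with such messages, but polynomial size in every QL-GNN (Theorem 4.2).

## 2 A common framework for measuring capacity

A KG $G$ has finitely many entities and a set $\mathcal E$ of triplets over a fixed finite set $\Sigma$ of relations. Entities may satisfy unary predicates from a fixed finite set. As in practice, the network also passes messages along the inverse triplets $(v,a^{-1},u)$. Rules are stated over $\Sigma$.

Given a query entity $h$, the initial representation $\mathbf e_v^{(0)}$ is a function of the parameters $\theta$, the predicates of $v$, and whether $v=h$. Layer $k=1,\dots,L$ computes

$$
\mathbf e_v^{(k)}=U_k\Big(\theta;\ \mathbf e_v^{(k-1)},\ \bigoplus_{(u,a,v)}\psi_k\big(\theta;\ \mathbf e_u^{(k-1)},a\big)\Big). \tag{1}
$$

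The score of a tail $t$ is a function of $\theta$ and $\mathbf e_t^{(L)}$. Messages lie in $\mathbb R^d$, and we call $d$ the **dimension**. In each layer, $\bigoplus$ aggregates each coordinate by either sum or maximum, with $\max\emptyset=-\infty$.

An **architecture** fixes these functions and the lengths of $\theta$ and of the representations. It is **tame** if the functions are definable in an o-minimal expansion of the real field. This covers feed-forward networks of any fixed size built from arithmetic, ReLU, thresholds, sigmoid, tanh, softmax and layer normalization (Wilkie, 1996). It is **semialgebraic** if they are definable in the real field itself, as for ReLU networks with products and layer normalization. Appendix B places NBFNet and RED-GNN in this framework.

**Definition 2.1.** Let $\varphi(\mathsf h,x)$ be a rule formula.

- An architecture **learns** $\varphi$ if for every KG there is a $\theta$ such that, for every $h$, all tails that satisfy $\varphi$ score strictly higher than all tails that do not.
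- It **computes** $\varphi$ if for every $N$ there is a single $\theta$ for which the score equals the truth value of $\varphi$ on all KGs of in-degree at most $N$.

Computing implies learning. Our lower bounds are for learning, and they allow representations of any fixed length. Our constructions compute, and their representations have length at most $d$ unless stated otherwise. Parameters may depend on the query relation, so we consider one target relation with all of its rules.

## 3 Capacity of QL-GNN

We first attach matrices to a set of rules. We then state the capacity theorems, give examples, and compare with entity labeling.

### 3.1 Capacity analysis with matrices of rule sets

A chain rule is a word $a_1\cdots a_\ell$ over $\Sigma$. It holds at $(h,t)$ if some directed walk from $h$ to $t$ spells the word. A set $W$ of chain rules holds if one of its members does. For $W\subseteq\Sigma^\ell$, cutting the words after position $i$ gives the 0/1 matrix

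$$
H_i[x,y]=1\iff xy\in W,\qquad x\in\Sigma^i,\ y\in\Sigma^{\ell-i}.
$$

**Definition 3.1.** The **gap rank** $\operatorname{grk}(H)$ of a 0/1 matrix $H$ is the least $d$ such that, for every $K>0$, some real matrix $A$ of rank at most $d$ satisfies

$$
|A_{xy}|\le 1\ \text{ if }H_{xy}=0,\qquad |A_{xy}|\ge K\ \text{ if }H_{xy}=1 .
$$

The **breadth** $\operatorname{br}(H)$ is the largest size of an identity submatrix of $H$, up to reordering rows and columns.

**Proposition 3.2.** $\operatorname{br}(H)\le\operatorname{grk}(H)\le\operatorname{rank}(H)$.

The condition $\operatorname{grk}(H)\le d$ is a sentence about the real field, so gap rank is computable.

### 3.2 How large must QL-GNN be?

#### 3.2.1 Chain rules

For a nonempty $W\subseteq\Sigma^\ell$ with $\ell\ge2$, let

$$
\rho(W)=\max_{2\le i\le \ell}\operatorname{grk}(H_i).
$$

**Theorem 3.3 (Capacity for chain rules).** *Some tame QL-GNN with $\ell$ layers and dimension $d$ learns $W$ if and only if $d\ge\rho(W)$. In that case $W$ is computed with sum aggregation and $O(|W|)$ ReLU units per layer.*

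All theorems are proved in Appendix C. The cut $i=1$ is absent because an entity has at most one triplet from $h$ for each relation. The theorem shows that larger update networks, other tame activations and maximum aggregation cannot save a single coordinate.

#### 3.2.2 Rules with branching, counting and negation

The *atoms* are the unary predicates and the formulas $a(\mathsf h,x)$ for $a\in\Sigma$. A **source formula** is built from atoms and $\top$ by $\neg$, $\wedge$ and

$$
\exists^{\ge m}y\,\big(y\ne\mathsf h\wedge a(y,x)\wedge\chi(y)\big).
$$

Its depth is the nesting depth of its quantifiers. These formulas describe the rule structures that start at the query entity. Indeed, suppose $h$ has no incoming triplet and no predicate. Then every formula of $\mathrm{CML}[G,\mathsf h]$ agrees with a source formula at all $t\neq h$, as one sees by splitting each count into $y=\mathsf h$ and $y\ne\mathsf h$. A finite set of rules is represented by its disjunction.

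We now generalize prefixes and suffixes.

- A *tree* is finite, has edges labeled by relations and directed toward the root, and has a set of atoms at each node. Formulas are evaluated at the root.
- A *branch* is a pair $(a,T)$ of a relation and a tree. A *forest* is a finite multiset of branches.
- An *$i$-context* $C$ is a tree with a marked node at distance $i$ from the root. The tree $C[f]$ is obtained by attaching the forest $f$ to that node.

Fix a source formula $\varphi$. Identify two forests $f,f'$ if $\varphi$ has the same value on $C[f]$ and $C[f']$ for every $i$-context $C$. Under multiset union, the classes form a finite commutative monoid $(M_i,+)$. It is generated by the set $\Gamma_i$ of classes of single branches.

The **absorption matrix** $\mathsf{Ab}_i$ has a row for each $g\in\Gamma_i$ and a column for each idempotent $e=e+e$ of $M_i$, with

$$
\mathsf{Ab}_i[g,e]=1\iff e+g\ne e .
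$$

It records which branches still matter to an entity that already has many others. Put $\delta_i=\operatorname{grk}(\mathsf{Ab}_i)$ and $\delta(\varphi)=\max_i\delta_i$. If $\varphi$ has depth $q$, then $M_i$ is trivial and $\delta_i=0$ for $i\ge q$.

**Theorem 3.4 (Capacity for general rules).** *Let $\varphi$ be a source formula of depth $q$, and let $d\ge1$. The least number $L^*$ of layers of a tame QL-GNN of dimension $d$ that learns $\varphi$ satisfies*

$$
\Big\lceil\frac{\delta(\varphi)}{d}\Big\rceil\ \le\ L^*\ \le\ 1+\sum_{i<q}\Big\lceil\frac{\delta_i}{d}\Big\rceil\ \le\ 1+q\Big\lceil\frac{\delta(\varphi)}{d}\Big\rceil .
$$

*The upper bound is attained by a ReLU architecture with sum aggregation that computes $\varphi$. Its representations are scalars if $d\ge\delta(\varphi)$, and have length $\delta(\varphi)+1$ otherwise.*

**Corollary 3.5.** *Let $W$ be a finite set of chain rules. Let $X$ be a finite set of words of length at least two, and let $Y$ be a set of words of a common length. Every tame QL-GNN that learns $W$ has*

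$$
Ld\ \ge\ \operatorname{grk}\big([xy\in W]_{x\in X,\,y\in Y}\big).
$$

*In particular, $Ld\ge\rho(W)$ for $W\subseteq\Sigma^\ell$, whatever the number of layers.*

#### 3.2.3 Examples

The number of rules does not determine the dimension. Take relations $a_1,\dots,a_n,c,b_1,\dots,b_n$ with $n\ge2$.

| Rule set | Number of rules | Least dimension with 3 layers |
|---|---|---|
| $\{a_i\,c\,b_j: i=j\}$ | $n$ | $n$ |
| $\{a_i\,c\,b_j: i\ne j\}$ | $n(n-1)$ | $2$ |
| $\{a_i\,c\,b_j: i\ge j\}$ | $n(n+1)/2$ | $1$ |

The third set contains the first, so adding rules can lower the dimension. Unstructured rule sets behave like the first row.

**Corollary 3.6 (Random rules).** *Always $\rho(W)\le|W|$. If $W$ consists of $r\le|\Sigma|^m$ independent uniform words of length $2m\ge4$, then $\mathbb E\,\rho(W)\ge r/e^2$.*

On an incomplete KG, a triplet in the body of a rule may be missing and must itself be derived. Consider the two rules

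$$
c(x,y)\leftarrow a(x,u)\wedge c(u,v)\wedge a(v,y),\qquad
c(x,y)\leftarrow b(x,u)\wedge c(u,v)\wedge b(v,y).
$$

One application of these rules needs three layers of dimension two.

**Corollary 3.7 (Incomplete KGs).** *Every tame QL-GNN that learns the triplets derivable by one to $k$ nested applications of these two rules has $Ld\ge2^k$.*

The examples and corollaries are proved in Appendix A.

### 3.3 Comparison with entity labeling

EL-GNN (Qiu et al., 2024) gives unique initial representations to entities of high degree, and thereby learns more rule structures. We allow more than this. In a **labeled** QL-GNN, $\mathbf e_v^{(0)}$ may also depend on a real vector $\lambda_v$ of any fixed length. The labels of all entities are chosen together with $\theta$, after seeing the KG and the rules, and before seeing the query entity.

**Theorem 3.8 (Labels add no capacity).** *For $W$ as in Theorem 3.3, every labeled semialgebraic QL-GNN with $\ell$ layers that learns $W$ has $d\ge\rho(W)$.*

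With labels, no two neighbors need send the same message, so the argument about many copies does not apply. The proof uses a lemma about polynomials on sumsets instead.

## 4 Receiver-aware GNN based on candidate elimination

In (1), an entity chooses its message without knowing what the receiver has already found. A **receiver-aware** GNN (RA-GNN) uses messages $\psi_k(\theta;\mathbf e_u^{(k-1)},\mathbf e_v^{(k-1)},a)$ instead. For $W$ as in Theorem 3.3, let

$$
\beta=\beta(W)=\max_{2\le i\le\ell}\operatorname{br}(H_i)\ \le\ \rho(W).
$$

**Theorem 4.1 (Capacity of RA-GNN).** *Every tame RA-GNN that learns $W$ has $Ld\ge\beta$. Conversely, a ReLU RA-GNN of dimension one with*

$$
L=1+(\ell-1)\big\lceil 3\beta^2\ln(|W|+1)\big\rceil
$$

*layers computes $W$, with one parameter vector for all KGs.*

**Theorem 4.2 (Separation).** *For infinitely many $n$ there is a set of chain rules of length three over $2n+1$ relations with the following properties. An RA-GNN with five layers and dimension one computes it. Every tame QL-GNN that learns it has*

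$$
Ld\ \ge\ \frac{\sqrt n}{2\log_2(8en)} .
$$

We describe the construction for Theorem 4.1. Let $X_i$ be the set of length-$i$ prefixes of words in $W$. For $S\subseteq X_i$ put

$$
\operatorname{row}(S)=\{y: xy\in W\text{ for some }x\in S\},\qquad
\operatorname{cl}(S)=\{x\in X_i:\operatorname{row}(\{x\})\subseteq\operatorname{row}(S)\}.
$$

Call $S$ *closed* if $S=\operatorname{cl}(S)$. For an entity $z$, let $P_1(z)=\{a\in X_1:(h,a,z)\in\mathcal E\}$, and for $i\geq2$ let

$$
S_i(z)=\{xa\in X_i:(u,a,z)\in\mathcal E,\ x\in P_{i-1}(u)\},\qquad P_i(z)=\operatorname{cl}(S_i(z)). \tag{2}
$$

By induction, $\operatorname{row}(P_i(z))$ consists of the suffixes that complete some length-$i$ walk from $h$ to $z$ to a word of $W$. So $W$ holds at $(h,t)$ exactly when $S_\ell(t)\neq\emptyset$. Algorithm 1 finds $P_i(z)$ without collecting all of $S_i(z)$.

> **Algorithm 1: Candidate elimination at entity $z$ and position $i$**
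>
> 1. Let $\mathcal C$ be the family of all closed subsets of $X_i$.
> 2. While $|\mathcal C|>1$, use one layer for steps 3–6.
> 3. Order $X_i$ by increasing $\pi(x)$, the fraction of members of $\mathcal C$ that contain $x$.
> 4. Find the first $x\in S_i(z)$ by maximum aggregation. If there is none, return $\emptyset$.
> 5. If $\pi(x)\le1-\frac1{2\beta}$, keep the members of $\mathcal C$ that contain $x$.
> 6. Otherwise, keep the members that are contained in more than half of the members of $\mathcal C$.
> 7. Return the remaining member.

**Discussion.** The lower bound of Theorem 4.2 allows inverse triplets and any number of layers, so a receiver can send its state back to its neighbors. This does not help, because a neighbor with many receivers must give all of them the same reply. Entity labels enlarge the class of rule structures, whereas receiver-aware messages enlarge the rule sets that fit in a given dimension.

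## 5 Related Works

### 5.1 Expressivity and size of GNN

The construction with one coordinate per subformula is due to Barceló et al. (2020). Qiu et al. (2024) and Huang et al. (2023) carry the logical analysis over to KG reasoning. Recent work treats node identifiers (Soeteman et al., 2026) and preservation properties (Wałęga & Cuenca Grau, 2026). These results describe which formulas are expressible when the dimension is unrestricted.

Loukas (2020), Alon & Yahav (2021) and Aamand et al. (2022) obtain size lower bounds by counting bits. Wagstaff et al. (2019) and Corso et al. (2020) bound the dimension of continuous encodings of all real multisets. We know of no earlier formula for the dimension required by a given set of rules. Receiver-aware messages are standard (Gilmer et al., 2017), and Grohe & Rosenbluth (2024) compare their expressivity with that of source-only messages. Our separation concerns size, on rules that both kinds can express.

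### 5.2 Knowledge graph reasoning and matrix ranks

Pavlović et al. (2024) construct models that capture sets of path rules. Badreddine et al. (2025) study the rank bottleneck in the output layer of embedding methods. Shirzad et al. (2026) show that query conditioning lets a narrow network follow one given relation sequence, whereas query-independent embeddings must be large.

Theorem 3.3 is modeled on the Hankel rank theorems for weighted automata (Fliess, 1974) and noncommutative branching programs (Nisan, 1991). Those theorems concern linear models. Gap rank relaxes nondeterministic rank, also called support rank (de Wolf, 2003; Göös et al., 2025), which requires exact zeros. The two can be far apart: a triangular pattern has full support rank and gap rank one. The monoids $M_i$ adapt the syntactic forest algebras of Bojańczyk & Walukiewicz (2008). Algorithm 1 builds on the halving algorithm (Littlestone, 1988).

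## 6 Conclusion

The hidden dimension that QL-GNN needs for a set of rules is governed by gap rank. The formula is exact for chain rules with one layer per hop, and entity labels do not change it. For general source formulas it is tight up to the rule depth. Receiver-aware messages lower the requirement to a polynomial in the breadth, the rule length and the logarithm of the number of rules. Appendix D lists the limitations.

## Appendix A. Rule analysis

**Proof of Proposition 3.2.** The matrix $KH$ gives the upper bound. A $b\times b$ matrix with diagonal entries of absolute value at least $b$ and other entries of absolute value at most one is strictly diagonally dominant. It therefore has rank $b$. ∎

**Lemma A.1.** *Let $\omega\ge1$ bound the counting thresholds of $\varphi$. Then $M_i$ is a finite commutative monoid, and $(\omega+1)g=\omega g$ for $g\in\Gamma_i$. For an idempotent $e$, let $F_e=\{g\in\Gamma_i:e+g=e\}$. Then $\sum_{f\in F_e}n_ff=e$ whenever all $n_f\ge\omega$.*

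*Proof.* Attaching a forest to the marked node of an $i$-context gives another $i$-context. So addition is well defined on classes.

Classify branches by their relation and by the subformulas true at their root. The effect of a forest on any context depends only on the number of branches of each kind, capped at $\omega$. This gives finiteness and $(\omega+1)g=\omega g$.

Write $e$ as a sum of generators. Since $e=\omega e$, each of these generators may be taken $\omega$ times, so it lies in $F_e$. Adding $e$ to $\sum_{F_e}n_ff$ thus only raises coefficients that are already at least $\omega$. Hence $\sum n_ff=e+\sum n_ff=e$. ∎

**Proof of Corollary 3.5.** Let $\varphi$ be the source formula stating that a word of $W$ is spelled by a walk from $h$ with no interior visit to $h$. The lower bound of Theorem 3.4 is proved with a query entity that has no incoming triplet. For such an entity, $\varphi$ and $W$ agree.

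Let $i$ be the length of the words in $Y$. For $x\in X$, let $g_x\in\Gamma_i$ be the class of the path-shaped branch that spells $x$, whose first letter is an atom at the leaf. For $y\in Y$, let

$$
e_y=\omega\sum_{x\in X:\ xy\notin W}g_x .
$$

This element is idempotent, and it absorbs $g_x$ if $xy\notin W$. If $xy\in W$, the path-shaped context that spells $y$ distinguishes $e_y+g_x$ from $e_y$. So $[xy\in W]$ is a submatrix of $\mathsf{Ab}_i$, up to repeated rows and columns. Its gap rank is therefore at most $\delta_i$. ∎

**The table in Section 3.2.3.** In each case $\operatorname{grk}(H_3)=1$, and the nonzero part of $H_2$ is the pattern of the stated condition on $(i,j)$. Equality has gap rank $n$ by Proposition 3.2. Inequality has breadth at least two and is represented by the rank-two matrix $K(i-j)$. The order is represented by the rank-one matrix $K^{i-j+1}$ for $K\ge1$.

**Proof of Corollary 3.6.** Each $H_i$ has $|W|$ nonzero entries, so its rank is at most $|W|$. Let $n=|\Sigma|^m$. A given sampled word shares neither its first half nor its second half with another sample with probability $(1-1/n)^{2(r-1)}\ge e^{-2}$. These words form an identity submatrix of $H_m$. ∎

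**Proof of Corollary 3.7.** Write $\bar w$ for the reversal of $w$. The derivable triplets are given by $W=\{wc\bar w:w\in\{a,b\}^j,\ 1\le j\le k\}$. The rows $wc$ and columns $\bar w$ with $|w|=k$ form an identity matrix of size $2^k$. Apply Corollary 3.5. ∎

## Appendix B. Relation between the framework and NBFNet/RED-GNN

Let $d_0$ be the hidden dimension of the original model.

NBFNet with sum aggregation has $d=d_0$. Its boundary condition is stored in the representation and handled by $U_k$. With PNA aggregation (Corso et al., 2020), it uses sums, sums of squares, maxima, minima and the degree, so $d\le4d_0+1$. Normalizing constants that depend on the KG are part of $\theta$.

The attention weight of RED-GNN depends on the sender, the relation and the query relation, so it is part of $\psi_k$. One further coordinate records whether an entity has been reached, so $d\le d_0+1$. Both architectures are tame.

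## Appendix C. Proof

We use three standard facts about o-minimal structures (van den Dries, 1998, Chapters 3–5).

- **(O1)** The boundary of a definable set is nowhere dense.
- **(O2)** The members of a definable family have a bounded number of connected components.
- **(O3)** Fix finitely many formulas $\chi(\eta,\xi)$. For any $m$ instances $\chi(\eta,\xi_1),\dots,\chi(\eta,\xi_m)$, the number of truth patterns as $\eta$ varies is bounded by a fixed polynomial in $m$.

### C.1 Base lemmas: what can be read from an aggregate?

Throughout this subsection, $H$ is a 0/1 matrix with $k$ rows, and $F_y=\{x:H_{xy}=0\}$. The first lemma gives the constructions.

**Lemma C.1.** *Let $\operatorname{grk}(H)\le d$ and $N\ge1$. There are vectors $v_x\in\mathbb R^d$ with the following property. For every column $y$ and all $m_x\in\{0,\dots,N\}$, $x\notin F_y$, there is a network with four ReLU units that reads $\sum_xn_xv_x$ and outputs the truth value of*

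$$
n_x=m_x\quad\text{for all }x\notin F_y ,
$$

*for every $n\in\{0,\dots,N\}^k$.*

*Proof.* Take $A$ of rank at most $d$ with $|A_{xy}|\le1/(kN)$ on the zeros of $H$ and $|A_{xy}|\ge K$ on the ones. Multiply its rows by independent uniform numbers from $[0,1]$, and write the result as $\langle v_x,u_y\rangle$.

Fix $y$ and a nonzero integer vector $(z_x)_{x\notin F_y}$ with $|z_x|\le N$. Conditioning on all but one multiplier shows that

$$
\Pr\Big[\,\Big|\sum_{x\notin F_y}z_x\langle v_x,u_y\rangle\Big|<4\,\Big]\le 8/K .
$$

The number of pairs $(y,z)$ does not depend on $K$. So for large $K$ some choice of multipliers avoids all these events.

The rows in $F_y$ contribute at most one in absolute value to $\langle\sum n_xv_x,u_y\rangle$. Hence this number is within one of $\sum_{x\notin F_y}m_x\langle v_x,u_y\rangle$ if the condition holds, and at distance at least three otherwise. A trapezoid function separates the two cases. ∎

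The next lemma shows that in lower dimension some relevant message is dominated by irrelevant ones. We write $s$ for sum coordinates and $m$ for maximum coordinates.

**Lemma C.2.** *If $\operatorname{grk}(H)>D$, there is $K\geq1$ with the following property. For all vectors $(s_x,m_x)\in\mathbb R^{D_1}\times\mathbb R^{D_2}$ with $D_1+D_2=D$, there are a column $y$ and a row $g\notin F_y$ such that*

1. *$s_g=\sum_{f\in F_y}c_fs_f$ with all $|c_f|\le K$;*
2. *each coordinate of $m_g$ is at most the same coordinate of some $m_f$ with $f\in F_y$.*

*Proof.* Suppose some vectors violate the conclusion for a given $K$. In each maximum coordinate, replace the $j$-th smallest distinct value by $T^j$, where $T>kK$. Call the resulting vectors $w_x\in\mathbb R^D$.

Fix $y$, and let $Z=\{\sum_{f\in F_y}c_fw_f:|c_f|\le1\}$. If $g\notin F_y$, then $w_g\notin KZ$, since membership would imply both conditions. The set $Z$ is compact, convex and symmetric. So there is a linear form $u_g$ with $|u_g|\le1$ on $Z$ and $u_g(w_g)>K$.

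Put $u^y=\frac1k\sum_{g\notin F_y}\lambda_gu_g$ with independent uniform $\lambda_g\in[0,1]$. Then $|u^y(w_f)|\le1$ for $f\in F_y$. For each $g\notin F_y$, the event $|u^y(w_g)|<K/(4k^2)$ has probability at most $1/(2k)$. Choose the $\lambda_g$ to avoid all these events.

The matrix $(u^y(w_x))$ has rank at most $D$ and gap $K/(4k^2)$. Since $\operatorname{grk}(H)>D$, this is impossible for large $K$. ∎

**Lemma C.3.** *For every definable family of sets $S\subseteq\mathbb R^p$, $p\geq 1$, there is a constant $C$ with the following property. Given a member $S$ and $T$ disjoint compact intervals $I_1,\dots,I_T$, at most $CT^{p-1}$ of the boxes $I_{j_1}\times\dots\times I_{j_p}$ meet both $S$ and its complement.*

*In particular, for all $K$ and $\omega$ there is $N_0$ such that, for every member $S$, membership in $S$ is constant on $n+[-K,K]^p$ for some integer point $n\in[\omega,N_0]^p$.*

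*Proof.* Enclose the boxes in the cells of a grid with $T+1$ hyperplanes in each direction. By (O1), a small translation of the grid puts all its vertices outside $\partial S$.

If a box meets both $S$ and its complement, then its cell meets $\partial S$. Take a face of that cell of least dimension that meets $\partial S$, and let $\Lambda$ be its affine hull. The face has positive dimension, and its relative boundary misses $\partial S$. So its relative interior contains a whole connected component of $\partial S\cap\Lambda$.

There are $O(T^{p-1})$ such flats $\Lambda$. By (O2), each contributes a bounded number of components. Each component is charged by at most $2^p$ cells. This proves the first claim. For the second, take $T>C$ disjoint intervals of radius $K$ centered at integers that are at least $\omega$. ∎

The second claim holds trivially for $p=0$.

### C.2 Proof of Theorem 3.4

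**Upper bound.** Number the relations. In layer one, $h$ sends $2^j$ along the $j$-th relation, and all other entities send zero. Every entity then knows its atoms. From then on $h$ sends zero. Inverse triplets always carry zero.

Let $f_0(z)$ be the empty forest. Let $f_{j+1}(z)$ have one branch for each triplet $(u,a,z)$ with $u\neq h$. This branch has relation $a$, and its root carries the atoms of $u$ and the forest $f_j(u)$. Let $\mu_i(z)\in M_i$ be the class of $f_{q-i}(z)$. Then $\mu_q$ is trivial, and $\mu_0(t)$ and the atoms of $t$ determine $\varphi$ at $t$.

Adding a child to the marked node of an $i$-context, and marking the child, gives an $(i+1)$-context. So the class in $\Gamma_i$ of the branch for $(u,a,z)$ is determined by $a$, the atoms of $u$, and $\mu_{i+1}(u)$. Let $u$ send the vector $v_g$ of that class $g$, taken from Lemma C.1 for $\mathsf{Ab}_i$ with $N\geq\omega$. In $\lceil\delta_i/d\rceil$ layers, $z$ receives $\sum n_gv_g$, where $\mu_i(z)=\sum n_gg$.

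It remains to decode. For every idempotent $e$ and every $m\in\{0,\dots,\omega-1\}^{\Gamma_i\setminus F_e}$, test whether $n$ agrees with $m$ outside $F_e$. Each successful test reveals those coordinates of $n$. Let $n'$ take the revealed values, and the value $\omega$ elsewhere.

Consider the idempotent $e^*=\sum_{g:\,n_g\ge\omega}\omega g$. All coordinates outside $F_{e^*}$ are less than $\omega$, so they are revealed. Thus $n'\ge\min(n,\omega)$, with equality outside $F_{e^*}$. The element $\mu_i(z)=\sum\min(n_g,\omega)g$ has $e^*$ as a summand, so it absorbs every member of $F_{e^*}$. Hence $\sum n'_gg=\mu_i(z)$.

The number of tests does not depend on $N$. All remaining operations are functions on fixed finite sets, which fixed ReLU networks compute on integer codes. If $d<\delta_i$, the entity also stores the coordinates received so far.

**Lower bound.** Suppose $Ld<\delta_i$. Choose a representative branch for each $g\in\Gamma_i$, and a finite set of $i$-contexts that distinguishes all elements of $M_i$. Build a KG as follows.

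1. Take $N$ disjoint copies of the tree of each representative branch.
2. For each chosen context $C$ and each set of these copies, add a new copy of $C$. Join the roots of the selected trees to its marked node by the relations of their branches.
3. Add one entity $h$, with a triplet $(h,a,v)$ for every atom $a(\mathsf h,v)$.

If a copy of $C$ has $n_g$ selected trees of each class $g$, then $\varphi$ holds at its root exactly when it holds in $C[\sum n_gg]$.

Suppose $\theta$ ranks correctly for the query entity $h$, and let $\tau$ be a threshold between true and false tails. Any permutation of the $N$ copies of a tree extends to an automorphism of the KG that fixes $h$. So their roots send the same messages to the marked nodes. For class $g$, collect these messages over all layers into a vector $(s_g,m_g)\in\mathbb R^{Ld}$.

Lemma C.2 gives an idempotent $e$, a generator $g\notin F:=F_e$, and coefficients $c\in[-K,K]^F$. Let $C$ be a chosen context that distinguishes $e$ from $e+g$.

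A copy of $C$ receives outside messages only from $h$ and from its selected trees. Its root score is therefore a definable function of $\theta$, the representations of $h$, and the aggregate of the selected trees. Let $S\subseteq\mathbb R^F$ consist of the $\xi$ for which the aggregate

$$
\Big(\sum_{f\in F}\xi_fs_f,\ \max_{f\in F}m_f\Big)
$$

gives a score above $\tau$. Regard $\theta$, $\tau$, the messages and the representations of $h$ as parameters. Then $S$ belongs to one of finitely many definable families, none of which depends on $N$.

For large $N$, Lemma C.3 gives an integer point $n\in[\omega,N]^F$ such that $n\in S\iff n+c\in S$. Compare the copy of $C$ with counts $n$ to a copy with one additional tree of class $g$. The additional tree leaves the maxima unchanged and moves $\xi$ from $n$ to $n+c$. So both roots are on the same side of $\tau$. By Lemma A.1, their forests have classes $e$ and $e+g$, so exactly one root satisfies $\varphi$. This is a contradiction. ∎

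### C.3 Proof of Theorem 3.3

**Upper bound.** We compute the sets in (2). Layer one transmits $P_1(z)$ as a binary number, as in Section C.2. Its at most $|W|$ bits are extracted in turn by $O(|W|)$ ReLU units.

For layer $i\ge2$, apply Lemma C.1 to the nonzero rows and columns of $H_i$. Along $(u,a,z)$, send the sum of $v_{xa}$ over all $x\in P_{i-1}(u)$ with $xa\in X_i$. The new representation of $z$ is the aggregate $\sum n_xv_x$. Here $n_x\le N$, and $n$ has support $S_i(z)$.

The test with $m=0$ decides, for each suffix $y$, whether $y\in\operatorname{row}(S_i(z))$. One conjunction per prefix then gives the indicator vector of $P_i(z)$. For each relation, the next message is linear in this vector. The test for the empty suffix at $i=\ell$ gives the score.

**Lower bound.** Suppose $\operatorname{grk}(H_i)>d$ for some $i\ge2$. Steps 1–3 allow entity labels, so that we can reuse them for Theorem 3.8.

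*Step 1: the KG.* A gadget has a center $z$ and $N$ slots. For every slot $j$ and every $x\in\Sigma^i$, it has a path from a new entity $p_{j,x}$ to $z$ that spells $x_2\cdots x_i$. For every $y\in\Sigma^{\ell-i}$, it has a path from $z$ to an entity $t_y$ that spells $y$. These paths meet only at $z$.

An *assignment* is a map $\gamma:\{1,\dots,N\}\to\Sigma^i\cup\{\bot\}$. Take $Z$ copies of the gadget. For every tuple $(\gamma_1,\dots,\gamma_Z)$ of assignments, add an entity $h$. It has the triplet $(h,x_1,p_{j,x})$ into copy $\zeta$ whenever $\gamma_\zeta(j)=x$. In a copy with assignment $\gamma$,

$$
t_y\text{ is a true tail for }h\iff H_i[\gamma(j),y]=1\text{ for some }j\text{ with }\gamma(j)\neq\bot. \tag{3}
$$

*Step 2: the computation in one copy.* Put the entities $h$ at level $0$ and the entities $p_{j,x}$ at level $1$, and continue along the paths. Every triplet joins consecutive levels. Call the run in which no entity is marked as the query the *blank run*. An entity at level $k\geq1$ has its blank representation before layer $k$. At layer $k$, only its messages from level $k-1$ can differ from the blank run.

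Let $\eta$ consist of the label of the query entity, if there is one, and a score threshold. After layer one, $p_{j,x}$ is blank unless $\gamma(j)=x$. In that case its aggregate arises by replacing the blank message of $h$ by the query message. This is a definable function of $\eta$ and of a bounded number of constants: $\theta$, the blank sums, and the two largest blank values in each maximum coordinate. We use this function for all $\eta$, whether or not an entity has that label.

It follows that slot $j$ contributes a vector $v_{j,\gamma(j)}\in\mathbb R^d$ to the aggregate of $z$ at layer $i$. The score of $t_y$ exceeds the threshold exactly when

$$
\bigoplus_{j=1}^Nv_{j,\gamma(j)}\in S_y . \tag{4}
$$

The vectors $v_{j,x}$ and the sets $S_y$ depend on $\eta$ and the copy, but not on $\gamma$. The set $S_y$ is defined from $\theta$, the threshold, and the blank representations and inverse aggregates on the path from $z$ to $t_y$. So it lies in a definable family that does not depend on $N$ or $Z$.

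Say that $\eta$ is *right on* $\gamma$ in a copy if (4) agrees with (3) for all $y$.

**Claim.** *There is an $N$, independent of $Z$ and of all parameters, such that in every copy every $\eta$ fails to be right on some assignment.*

*Step 3: the claim implies the lower bound.* Fix this $N$, and let $R$ be the number of assignments. For any $\theta$ and any labels, the statements "$\eta$ is right on $\gamma$ in copy $\zeta$" are $RZ$ instances of finitely many formulas that do not depend on $Z$. By (O3), they have $Z^{O(1)}$ truth patterns as $\eta$ varies.

By the claim, each pattern is right in all copies for at most $(R-1)^Z$ of the $R^Z$ tuples. So for large $Z$, there is a tuple for which no $\eta$ is right in all copies. For the entity $h$ of this tuple, no threshold separates true tails from false tails. Hence the architecture does not learn $W$.

*Step 4: proof of the claim without labels.* Permuting the slots of a copy extends to an automorphism of the KG. So $v_{j,x}=(s_x,m_x)$ does not depend on $j$. Apply Lemma C.2 to the vectors $(s_x-s_\bot,m_x)$. We obtain $y$, a row $g\notin F:=F_y$, and coefficients $c$. Apply Lemma C.3 to the set of $\xi\in\mathbb R^F$ with

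$$
\Big(Ns_\bot+\sum_{f\in F}\xi_f(s_f-s_\bot),\ \max_{f\in F\cup\{\bot\}}m_f\Big)\in S_y .
$$

We regard $Ns_\bot$ as a parameter, so $N_0$ does not depend on $N$. We obtain an integer point $n\in[1,N_0]^F$ such that $n$ and $n+c$ are both in this set or both outside it.

Take $N\ge|\Sigma|^iN_0+2$. Assign each $f\in F$ to $n_f$ slots, and assign $\bot$ to the rest. Changing one $\bot$ to $g$ changes (3) but not (4). ∎

### C.4 Proof of Theorem 3.8

We must prove the claim when the vectors $v_{j,x}$ depend on $j$. Two lemmas replace Lemma C.3.

**Lemma C.4.** *For all $\Delta\geq0$, $c\ge1$ and $0<\varepsilon\le1$ there is $T$ with the following property. Let $E_1,\dots,E_{T+1}$ be finite subsets of a finite-dimensional real vector space, each containing $0$. Suppose that*

$$
\max_{E_{t'}}|f|\le c\max_{E_t}|f|\qquad\text{for all linear forms }f\text{ and all }t<t'. \tag{5}
$$

*If a polynomial $Q$ of degree at most $\Delta$ satisfies $|Q|\le1$ on $E_1+\dots+E_T$, then $|Q(u)-Q(0)|\le\varepsilon$ for all $u\in\operatorname{conv}E_{T+1}$.*

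*Proof.* We use induction on $\Delta$. The case $\Delta=0$ is trivial. Let $T'$ work for $(\Delta-1,c,\varepsilon/4)$, and put $T=\Delta n+T'$, with $n$ chosen below.

Divide the first $\Delta n$ sets into $\Delta$ blocks of $n$ sets, and let $Y_1,\dots,Y_\Delta$ be the sumsets of the blocks. Let $U$ be the union of $E_{\Delta n+1}+\dots+E_T$ and $\operatorname{conv}E_{T+1}$.

Fix $u\in U$ and a linear form $f$. By (5), each set in a block has an element with $|f|\ge|f(u)|/(c(T'+1))$. At least half of these values have the same sign. Adding the corresponding elements gives

$$
|f(u)|\le\kappa\max_{Y_j}|f|\quad\text{for each }j,\qquad\kappa=2c(T'+1)/n. \tag{6}
$$

Write the degree-$\Delta$ part of $Q$ as $Q_\Delta(u)=\Lambda(u,\dots,u)$, with $\Lambda$ symmetric and multilinear. For $y_j\in Y_j$, the number $\Delta!\,\Lambda(y_1,\dots,y_\Delta)$ is an alternating sum of the values of $Q$ at the $2^\Delta$ subset sums of the $y_j$. So $|\Lambda(y_1,\dots,y_\Delta)|\le2^\Delta$.

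Applying (6) to each argument in turn gives $|Q_\Delta|\le(2\kappa)^\Delta$ on $U$. Choose $n$ so that this is at most $\varepsilon/2$. The induction hypothesis now applies to $(Q-Q_\Delta)/2$ and the last $T'+1$ sets. Thus $Q-Q_\Delta$ stays within $\varepsilon/2$ of $Q(0)$ on $\operatorname{conv}E_{T+1}$, and the lemma follows. ∎

**Lemma C.5.** *For all $D,\Delta,K$ there is $N$ with the following property. Let $A_1,\dots,A_N\subseteq\mathbb R^D$ be finite sets containing $0$. Let $w_j$ be a linear combination of $A_j$ whose coefficients have absolute sum at most $K$. Let $S\subseteq\mathbb R^D$ be a Boolean combination of sign conditions on polynomials whose degrees sum to at most $\Delta$. Then there are $j$ and $b\in\sum_{j'\ne j}A_{j'}$ with*

$$
b\in S\iff b+w_j\in S .
$$

*Proof.* Take $T$ from Lemma C.4 for $c=2(D+1)(K+2)$ and $\varepsilon=1/2$.

Repeat the following step. From the union of the remaining sets, choose a basis of its span with maximum volume, and remove the at most $D$ sets that supplied it. By Cramer's rule, every vector of that union is a combination of the basis with coefficients in $[-1,1]$. This is the barycentric spanner of Awerbuch & Kleinberg (2004).

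The spans are nested. So for large $N$ there are $T+1$ consecutive steps with the same span $V$ and bases $B_1,\dots,B_{T+1}$, after which some set $A_j$ remains. In particular $w_j\in V$. If $V=\{0\}$, take $b=0$.

Otherwise, let $P$ be the product of the defining polynomials that do not vanish identically on $V$, restricted to $V$. Then $P\neq0$. Choose $b_t\in B_t\cup\{0\}$ for $t\le T$ so that $b=\sum_tb_t$ maximizes $|P(b)|$. The nonzero $b_t$ come from distinct removed sets, so $b\in\sum_{j'\ne j}A_{j'}$. Put

$$
E_t=(B_t\cup\{0\})-b_t\quad(t\le T),\qquad E_{T+1}=B_{T+1}\cup\{0,w_j\}.
$$

For a linear form $f$ and $t<t'$, we have $\max_{B_t}|f|\le2\max_{E_t}|f|$ and $\max_{E_{t'}}|f|\le D(K+2)\max_{B_t}|f|$. So (5) holds.

Suppose $P(b)=0$. Then Lemma C.4 applies to every multiple of $P(b+\cdot)$. So this polynomial vanishes on $\operatorname{conv}E_{T+1}$, which has interior in $V$. This contradicts $P\ne0$.

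We can therefore apply Lemma C.4 to $Q=P(b+\cdot)/P(b)$. It gives $Q\ge1/2$ on the segment from $0$ to $w_j$. So every defining polynomial has constant sign on the segment from $b$ to $b+w_j$. ∎

**Proof of the claim with labels.** Write $v_{j,x}=(s_{j,x},m_{j,x})$. For each slot $j$, apply Lemma C.2 to the vectors $(s_{j,x}-s_{j,\bot},m_{j,x})$. A set $J$ of at least $N/|\Sigma|^\ell$ slots yields the same pair $(y,g)$. Put $F=F_y$, and assign $\bot$ to all other slots.

For each maximum coordinate in turn, choose $(j,f)\in J\times(F\cup\{\bot\})$ that maximizes this coordinate of $m_{j,f}$. Fix $\gamma(j)=f$, and remove $j$ from $J$. By condition 2 of Lemma C.2, the maxima in (4) are now the same for all assignments of $F\cup\{\bot,g\}$ to the slots left in $J$.

For these slots, put

$$
A_j=\{s_{j,f}-s_{j,\bot}:f\in F\cup\{\bot\}\},\qquad w_j=s_{j,g}-s_{j,\bot}.
$$

By condition 1, $w_j$ is a combination of $A_j$ with coefficients of absolute sum at most $|\Sigma|^iK$. Let $S$ be the section of $S_y$ at the fixed maxima, translated so that $0$ corresponds to assigning $\bot$ to all of $J$. By quantifier elimination for the real field, the total degree of its description is bounded in terms of the architecture.

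For large $N$, Lemma C.5 gives an assignment with values in $F\cup\{\bot\}$, and a slot with value $\bot$, such that changing this slot to $g$ does not change (4). It does change (3). This proves the claim, and Step 3 of Section C.3 completes the proof. ∎

### C.5 Proof of Theorem 4.1

**Upper bound.** Let $S\subseteq X_i$, and take a minimal subset of $S$ with the same row set. Each of its elements covers a suffix that no other element covers. These elements and suffixes form an identity submatrix, so there are at most $\beta$ of them. In particular, there are at most $(|W|+1)^\beta$ closed sets.

We check that Algorithm 1 never discards $P_i(z)$. This is clear in step 5. In step 6, each element of $S_i(z)$ is missing from less than a $1/(2\beta)$ fraction of $\mathcal C$. At most $\beta$ of these elements generate $P_i(z)$. So more than half of the members of $\mathcal C$ contain all these generators, and hence contain $P_i(z)$.

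Step 5 discards at least a $1/(2\beta)$ fraction of $\mathcal C$. In step 6, take a kept member that is maximal under inclusion. It has at least $\lfloor|\mathcal C|/2\rfloor\ge|\mathcal C|/3$ proper supersets in $\mathcal C$, and all of them are discarded. So each layer discards at least a $1/(3\beta)$ fraction, and $\lceil3\beta^2\ln(|W|+1)\rceil$ layers suffice for each $i$.

To implement step 4, the message on $(u,a,z)$ reads $P_{i-1}(u)$ from the sender and $\mathcal C$ from the receiver. Ties in the order are broken by a fixed rule. The message is $|X_i|+1$ minus the first position of a word $xa\in X_i$ with $x\in P_{i-1}(u)$, or zero if there is none. The first layer is as in Section C.3. All states and aggregates range over fixed finite sets, so one ReLU network with scalar states works on all KGs.

**Lower bound.** Take prefixes $x_1,\dots,x_\beta$ and suffixes $y_1,\dots,y_\beta$ of an identity submatrix of some $H_i$ with $i\geq2$. Build a KG with an entity $h$ and, for each $n\in\{0,\dots,N\}^\beta$, a center $z_n$. For each $j$, add $n_j$ internally disjoint paths from $h$ to $z_n$ that spell $x_j$, and one path from $z_n$ that spells $y_j$. The end of the latter path is a true tail exactly when $n_j>0$.

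Fix $\theta$, a separating threshold, and the representations of $h$, and regard them as parameters. By induction on the layer, parallel paths with the same word carry the same representations. Moreover, all representations around $z_n$ are definable functions of the aggregates that $z_n$ has received from these paths so far.

So the verdicts on the $\beta$ tails are a definable function of $D=Ld$ successive answers. Each answer is

$$
\sum_j\alpha_jn_j\qquad\text{or}\qquad\max_{j:\,n_j>0}\alpha_j ,
$$

where $\alpha$ is a definable function of the earlier answers. These definable families do not depend on $N$.

Suppose $D<\beta$. At step $k$ we pick a new index $j_k$ and a linear form

$$
\Lambda_k(n)=n_{j_k}+\sum_{j\notin\{j_1,\dots,j_k\}}c_jn_j,\qquad|c_j|\le1 .
$$

- For a sum, subtract multiples of $\Lambda_1,\dots,\Lambda_{k-1}$ to eliminate the picked indices. Pick an index whose remaining coefficient has the largest absolute value, and divide by that coefficient. If nothing remains, pick the least new index and put $\Lambda_k(n)=n_{j_k}$.
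- For a maximum, pick a new index with the largest $\alpha_j$, and put $\Lambda_k(n)=n_{j_k}$.

Ties go to the least index. Let $t_k=\Lambda_k(n)$. If all picked coordinates of $n$ are positive, then $t_1,\dots,t_k$ determine the $k$-th answer. For a sum this follows from the elimination. For a maximum, the answer is the largest $\alpha_j$ among the picked indices.

Using these expressions for the answers, we can run the procedure on any $t\in\mathbb R^D$. The picked indices and the final verdicts then form a definable coloring of $\mathbb R^D$ with finitely many colors. The index $j_k$ depends only on $t_1,\dots,t_{k-1}$.

Apply Lemma C.3 to each color, with the intervals $[\frac12(8\beta)^r,\,2(8\beta)^r]$ for $1\le r\le T$. There are $\binom TD$ boxes with strictly decreasing exponents, so for large $T$ one of them has a single color. Write it as $\prod_k[a_k/2,2a_k]$, where $a_k\ge8\beta a_{k+1}$ and $a_{D+1}=1$. Take $N=(8\beta)^T$.

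Let $j_1,\dots,j_D$ be the indices picked on this box, and let $j^*$ be another index. Set $n_{j_k}=a_k$, let $n_{j^*}\in\{0,1\}$, and set all other coordinates to zero. By induction on $k$, the procedure picks $j_k$, and $|t_k-a_k|\le\beta a_{k+1}\le a_k/8$. So both choices of $n_{j^*}$ lead into the box and give the same verdicts. One of them is wrong. ∎

### C.6 Proof of Theorem 4.2

Take a projective plane of prime order $p$. It has $n=p^2+p+1$ points, $n$ lines and $n(p+1)$ incidences. Use one relation for each point, one for each line, and one further relation $c$. For a set $I$ of incidences, let

$$
W_I=\{x\,c\,y:\ x\text{ a point},\ y\text{ a line},\ (x,y)\notin I\}.
$$

**RA-GNN.** Layer one computes $P_1$. In each of the next three layers, $z$ uses a maximum to obtain an element of $S_2(z)$ outside the closure of those already found, if there is one. Two distinct points lie on one common line. So the rows of two elements cover all lines but at most one, and a third element outside their closure covers that line. Thus $z$ knows $P_2(z)$. The fifth layer tests whether $S_3(t)$ is nonempty.

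**QL-GNN.** Let $\delta\geq1$ be the largest value of $\operatorname{grk}(H_2)$ over all $I$. We may assume $\delta\le n/2$, since otherwise the bound is immediate. Taking $K=2$ in Definition 3.1, each $I$ gives a different strict sign pattern of the $n^2$ polynomials $\langle v_x,u_y\rangle^2-2$. These have degree four in $2n\delta$ variables.

By Warren (1968), $m$ polynomials of degree at most $\Delta$ in $\nu\le m$ variables have at most $(4e\Delta m/\nu)^\nu$ strict sign patterns. Therefore

$$
2^{n(p+1)}\le(8en)^{2n\delta}.
$$

Since $p+1\ge\sqrt n$, we get $\delta\ge\sqrt n/(2\log_2(8en))$. Apply Corollary 3.5 to a set $I$ that attains $\delta$. ∎

## Appendix D. Limitations

The results are theoretical. They concern the existence of parameters, and do not say whether training finds them. The lower bounds use KGs whose in-degrees are large compared with the architecture, so a smaller dimension may suffice on a particular dataset. The constructions optimize the dimension. Their weights may grow quickly with the in-degree, and outside Theorem 3.3 their update networks may be very large in terms of the rules.

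The formula is exact for chain rules of equal length with one layer per hop. Theorem 3.4 leaves a factor of the rule depth, and Theorem 4.1 leaves a factor $O(\ell\beta\log(|W|+1))$. We do not know whether entity labels help when the network has more layers than hops. The matching bounds also do not cover rules that use inverse relations or inspect the incoming triplets of the query entity.
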